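# A DIRECT PROOF OF THE KERNEL MUTUAL INFORMATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the result of Gretton, Herbrich and Smola that the kernel mutual information (KMI) approximately bounds the Parzen window estimate of the mutual information between two variables near independence. The proof rests on a scalar inequality and the expansion of one square, and uses no discretisation, Gaussian surrogate, or limit. It applies on compact domains, to continuous non-negative kernels of mass at most one whose marginal estimates are positive. The word "approximately" is replaced by two explicit factors. One is at most two, and tends to one near independence. The other compares the minima of the marginal estimates over the sample and over the domain, and we show that it cannot in general be omitted. We also prove the companion bound for the kernel generalised variance (KGV), and give a pared-down version of the known proof that, for bounded characteristic kernels, the kernel covariance vanishes exactly at independence.

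## 1. INTRODUCTION

Independent component analysis (ICA) recovers sources from a linear mixture by minimising a measure of dependence between the outputs, called a contrast function. The mutual information is a natural candidate, but evaluating it on a density estimate is expensive. Bach and Jordan [3] proposed instead the KGV, which is computed from Gram matrices. Gretton, Herbrich and Smola [8] then introduced the KMI, and justified it in two ways. Their main result is that near independence, and for a fixed kernel size, the KMI is an approximate upper bound on the Parzen window estimate of the mutual information. They also state, as their Theorem 1, that the kernel covariance (KC) is zero exactly at independence, from which the same follows for the population KMI. We prove both statements from first principles.

The only derivation of the bound known to us is that of [8], developed further in [9].¹ It discretises the variables on a grid, replaces the cell indicators by Gaussian vectors with the same covariances, and matches the two mutual informations to second order. It then approximates the covariances by Gram matrices on a fine grid, bounds the canonical correlations, and removes a projection onto the span of the grid.

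Our proof dispenses with these constructions. The mutual information is controlled by the squared $L^2$ distance between the joint estimate and the product of its marginals, and the $L^2$ norm is at most the kernel norm. This gives an inequality valid at every sample size. The ingredients are classical. The $L^2$ distance underlies the quadratic dependence measures of Rosenblatt [11] and Achard [1], and the trace through which we pass is, up to scale, the Hilbert–Schmidt independence criterion [7]. The mean square contingency was related to normalised kernel covariances in [5], and our Lemma 1 is a form of Schur's test. A related exact bound, on a smoothed divergence in terms of a different kernel functional, was obtained by Bach [2, Section 4.1] from the monotonicity of quantum relative entropy.

Short proofs of the independence property are already known. Ours follows the idea of Lyons [10] of treating one variable at a time, as do the kernel results in [6, 12]; see also [4] for general topological spaces. We state it without tensor products, signed measures or topology, but claim no new idea for this part.

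Section 2 fixes the notation and assumptions, and Section 3 treats the KC. The bounds for the KMI and KGV are proved in Section 4. Section 5 shows by example that the correction factor for the normalisation is needed.

¹ Details of [9] beyond its abstract are cited from memory. None of our proofs depends on them.

## 2. THE PARZEN ESTIMATE: PROBLEM STATEMENT

Let $k$ and $l$ be symmetric positive semidefinite kernels on $\mathcal X$ and $\mathcal Y$, with reproducing kernel Hilbert spaces (RKHSs) $\mathcal F$ and $\mathcal G$. Given a sample $z=((x_1,y_1),\dots,(x_m,y_m))$, define

$$a(u):=(k(x_i,u))_{i=1}^m,\quad b(v):=(l(y_i,v))_{i=1}^m,\quad s(u):=\mathbf 1^\top a(u),\quad t(v):=\mathbf 1^\top b(v).$$

When the kernels serve as Parzen windows, that is, everywhere except in Section 3, we make the following assumption.

**(W)** The sets $\mathcal X,\mathcal Y$ are compact subsets of Euclidean spaces. The kernels are continuous and non-negative, with $\int_{\mathcal X}k(x,u)\,du\le1$ and $\int_{\mathcal Y}l(y,v)\,dv\le1$ for all $x,y$. The functions $s$ and $t$ are positive.

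In [8], the domains are bounded intervals and the windows have unit integral. Positivity is implicit there, since the derivation divides by the minima of $s$ and $t$.

The Parzen estimate of the joint density, and the product of the marginal estimates, are

$$p(u,v):=\frac{a(u)^\top b(v)}{m},\qquad q(u,v):=\frac{s(u)\,t(v)}{m^2}.$$

With the centring matrix $H:=I-m^{-1}\mathbf 1\mathbf 1^\top$, we thus have

$$p(u,v)-q(u,v)=\frac1m\,a(u)^\top H\,b(v).\tag{2.1}$$

Our goal is to bound

$$\hat I:=\iint_{\mathcal X\times\mathcal Y}\Big(p\log\frac pq-p+q\Big)\,du\,dv.\tag{2.2}$$

For windows of unit integral, the last two terms cancel, and $\hat I$ is the mutual information of $p$. For windows that extend beyond the domain, such as Gaussians, $\hat I$ is the contribution of $\mathcal X\times\mathcal Y$ to the mutual information, written with a non-negative integrand. This is the region covered by the grid in [8].

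We measure the departure from independence by

$$\epsilon:=\max_{u,v}\Big(1-\frac{p(u,v)}{q(u,v)}\Big)_+\in[0,1].$$

Near independence means in [8] that $|p/q-1|$ is small, which implies that $\epsilon$ is small.

## 3. THE KERNEL COVARIANCE AND INDEPENDENCE

In this section, $\mathsf x$ and $\mathsf y$ take values in arbitrary measurable spaces, and the kernels are bounded and measurable. The KC is

$$J:=\sup_{\|f\|_{\mathcal F}\le1,\ \|g\|_{\mathcal G}\le1}\big|\operatorname{cov}(f(\mathsf x),g(\mathsf y))\big|.$$

The kernel $k$ is called *characteristic* if the function $u\mapsto\mathbf E\,k(\mathsf x,u)$ determines the law of $\mathsf x$.

The Gaussian and Laplace kernels on $\mathbb R^n$, which are those named in [8], have this property. Each has the form $\psi(u-x)$ with $\psi$ integrable, so the Fourier transform of $\mathbf E\,k(\mathsf x,\cdot)$ is $\hat\psi$ times the characteristic function of $\mathsf x$. Up to scaling, $\hat\psi(\omega)$ is $e^{-\|\omega\|^2/2}$ or $(1+\|\omega\|^2)^{-(n+1)/2}$, and we may divide by it.²

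**Theorem 1 (Zero kernel covariance).** *Let $k$ and $l$ be bounded, measurable and characteristic. Then $J=0$ exactly when $\mathsf x$ and $\mathsf y$ are independent.*

*Proof.* Independence clearly gives $J=0$. For the converse, note that a bounded random variable $\mathsf w$ which is uncorrelated with every $k(\mathsf x,u)$ is uncorrelated with every indicator $1_A(\mathsf x)$. Indeed, after shifting and scaling we may assume $\mathsf w\ge0$ and $\mathbf E\,\mathsf w=1$. The probability law $A\mapsto\mathbf E[\mathsf w\,1_A(\mathsf x)]$ then gives each $k(\cdot,u)$ the same mean as does the law of $\mathsf x$, so the two laws agree.

If $J=0$, this applies to $\mathsf w=l(\mathsf y,v)$, so $1_A(\mathsf x)$ is uncorrelated with every $l(\mathsf y,v)$. Exchanging the roles of the variables and taking $\mathsf w=1_A(\mathsf x)$, we obtain $\operatorname{cov}(1_A(\mathsf x),1_B(\mathsf y))=0$ for all measurable $A,B$. ∎

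The hypothesis on the kernels is left unstated in [8], but is necessary (see also [12]). Suppose that distinct laws $P,Q$ give the same mean to each $k(\cdot,u)$, and hence, by uniform approximation, to each $f\in\mathcal F$. Let $\mathsf y$ be a fair coin, and draw $\mathsf x$ from $P$ or $Q$ according to its outcome. The variables are then dependent, while $J=0$.

² The property survives restriction to a Borel set $\mathcal X\subset\mathbb R^n$. If $P,Q$ are laws on $\mathcal X$ and $d:=\int k(x,\cdot)\,(P-Q)(dx)$ vanishes on $\mathcal X$, then $\|d\|^2=\int d(x)\,(P-Q)(dx)=0$, so $d$ vanishes on $\mathbb R^n$.

## 4. UPPER BOUNDS ON THE PARZEN ESTIMATE

We first recall the KMI. Let $K,L$ be the Gram matrices of the sample, and put $\tilde K:=HKH$ and $\tilde L:=HLH$. For a matrix $S$ with non-negative eigenvalues $\lambda_i$, write

$$\Phi(S):=-\frac12\sum_i\log(1-\lambda_i)\ \ge\ \frac12\operatorname{tr}S,\tag{4.1}$$

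with $\Phi(S):=\infty$ if some $\lambda_i\ge1$. Two normalisations occur:

$$\tilde\nu_x:=\min_{u\in\mathcal X}s(u),\qquad \nu_x:=\min_j s(x_j),$$

and likewise $\tilde\nu_y,\nu_y$. We set

$$\tilde M:=\Phi\Big(\frac{\tilde K\tilde L}{\tilde\nu_x\tilde\nu_y}\Big),\qquad M:=\Phi\Big(\frac{\tilde K\tilde L}{\nu_x\nu_y}\Big),\qquad r:=\frac{\nu_x\nu_y}{\tilde\nu_x\tilde\nu_y}.$$

The bound in [8] is derived with minima over a fine grid, which corresponds to $\tilde M$. The sample minima are then substituted to give the empirical KMI $M$, which is equation (4.6) of that paper.

In the population KMI, the $\lambda_i$ are positive multiples of the squared singular values of the cross-covariance operator. The largest singular value is $J$, so under the hypotheses of Theorem 1 the population KMI vanishes exactly at independence.

We write $S\preceq T$ when $T-S$ is positive semidefinite. The only property of the kernels that we need is the following.

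**Lemma 1 (Comparison of norms).** *Under (W), $\int aa^\top du\preceq K$ and $\int bb^\top dv\preceq L$.*

*Proof.* Given $c\in\mathbb R^m$, let $f:=c^\top a$, so that $\|f\|_{\mathcal F}^2=c^\top Kc$. Let $g:=\int f(u)\,k(u,\cdot)\,du$, the integral of a continuous $\mathcal F$-valued function over $\mathcal X$. The reproducing property gives $\langle f,g\rangle_{\mathcal F}=\int f^2$ and

$$\|g\|_{\mathcal F}^2=\iint k(u,u')f(u)f(u')\le\iint k(u,u')\,\frac{f(u)^2+f(u')^2}{2}\le\int f^2.$$

Hence $0\le\|f-g\|_{\mathcal F}^2\le c^\top Kc-\int f^2$. The same argument applies to $l$. ∎

**Theorem 2 (KMI bound).** *Under (W),*

$$\hat I\le(1+\epsilon)\,\tilde M\qquad\text{and}\qquad\hat I\le(1+\epsilon)\,r\,M.$$

*Proof.* For $\xi\ge-\epsilon$, we have

$$(1+\xi)\log(1+\xi)-\xi\le\tfrac12(1+\epsilon)\,\xi^2.\tag{4.2}$$

When $\xi\ge0$, this holds because the left side vanishes at zero and has derivative $\log(1+\xi)\le\xi$. When $\xi\le0$, the inequality $\log(1+\xi)\le\xi-\xi^2/2$ bounds the left side by $(1-\xi)\xi^2/2$, the case $\xi=-1$ following by continuity.

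Put $\xi=p/q-1$ in (4.2), multiply by $q$, and integrate. Using (2.1) and then Lemma 1,

$$\frac{2\hat I}{1+\epsilon}\le\iint\frac{(p-q)^2}{q}=\iint\frac{(a^\top Hb)^2}{s\,t}\le\frac{\operatorname{tr}\big(H(\int aa^\top)H(\int bb^\top)\big)}{\tilde\nu_x\tilde\nu_y}\le\frac{\operatorname{tr}(\tilde K\tilde L)}{\tilde\nu_x\tilde\nu_y}.$$

The last step uses the fact that the trace of a product of two positive semidefinite matrices is monotone in each. By (4.1), the right side is at most $2\tilde M$, and also at most $2rM$. ∎

This completes the proof of the main result. The factor $1+\epsilon$ tends to one near independence, and never exceeds two. The argument also covers the variant in which the RKHS kernel is the convolution of a symmetric window with itself, as in [9]. There $a$ and $b$ are formed from the windows, and Lemma 1 holds by definition.

The factor $r$ accounts for the substitution of sample minima, which is made without an error estimate in [8]. It disappears in two situations.

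First, let the sample be i.i.d., with marginal supports $\mathcal X$ and $\mathcal Y$, and let the kernels be fixed and positive on the diagonal. Then $r\to1$ almost surely as $m\to\infty$. Indeed, the functions $s/m$ are equicontinuous, so the strong law on a countable dense set gives uniform convergence to the continuous positive function $\mathbf E\,k(\mathsf x,\cdot)$. The sample is almost surely dense, so $\nu_x/m$ and $\tilde\nu_x/m$ both tend to the minimum of this function. The same holds for $\mathsf y$.

Second, for any sample satisfying (W), we may apply Theorem 2 on the compact sets $\{s\ge\nu_x\}$ and $\{t\ge\nu_y\}$, for which $r=1$. Their product contains every pair $(x_i,y_j)$, and its contribution to (2.2) is at most $(1+\epsilon)M$.

We now turn to the KGV, and to the bounds in [8] on the Gaussian mutual information of the discretised variables. Although Theorem 2 has no need of these, they too follow from Lemma 1. Partition $\mathcal X$ and $\mathcal Y$ into finitely many cells $\alpha$ and $\beta$ of positive measure, and let $p_{\alpha\beta},q_{\alpha\beta}$ be the integrals of $p,q$ over $\alpha\times\beta$. Define $\hat I_{\rm grid}$ as the sum corresponding to (2.2), and put

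$$C_{\alpha\beta}:=\frac{p_{\alpha\beta}-q_{\alpha\beta}}{\sqrt{q_{\alpha\beta}}},\qquad \hat I_G:=\Phi(CC^\top).$$

For windows of unit integral, the non-zero singular values of $C$ are the non-zero canonical correlations of the cell indicators, so $\hat I_G$ is the Gaussian mutual information used in [8].

**Theorem 3 (KGV bound).** *Assume (W), and let $\theta_1\ge0$, $\theta_2>0$ and $\theta_1+\theta_2\le1$. Define*

$$R_x:=\tilde K(\theta_1\tilde K+\theta_2\tilde\nu_xI)^{-1},\qquad R_y:=\tilde L(\theta_1\tilde L+\theta_2\tilde\nu_yI)^{-1}.$$

*For all partitions as above, $\hat I_{\rm grid}\le(1+\epsilon)\hat I_G$ and $\hat I_G\le\Phi(R_xR_y)$.*

*Proof.* Since $p_{\alpha\beta}\ge(1-\epsilon)q_{\alpha\beta}$, the first claim follows from (4.2) and (4.1).

For the second, let $U$ have columns $H\int_\alpha a\,/(\int_\alpha s)^{1/2}$, and define $V$ similarly from $b$ and $t$. By (2.1), $C=U^\top V$, and so $\hat I_G=\Phi(AB)$ with $A:=UU^\top$ and $B:=VV^\top$. Given $c\in\mathbb R^m$, write $\bar c:=Hc$. The Cauchy–Schwarz inequality on each cell gives

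$$c^\top Ac\le\int\frac{(\bar c^\top a)^2}{s}.$$

By Lemma 1, this is at most $c^\top\tilde Kc/\tilde\nu_x$. It is also at most $\|c\|^2$, because $(\bar c^\top a)^2\le s\sum_i\bar c_i^2a_i$ and $\int a_i\le1$.

Now write $c=\theta_1\tilde Kw+\theta_2\tilde\nu_xw$. The form $c^\top Ac$ is convex and vanishes at zero. Applying the second bound to $\tilde Kw$ and the first to $\tilde\nu_xw$ therefore gives

$$c^\top Ac\le\theta_1w^\top\tilde K^2w+\theta_2\tilde\nu_x\,w^\top\tilde Kw=c^\top R_xc.$$

Thus $A\preceq R_x$, and likewise $B\preceq R_y$. For positive semidefinite $S,T$, the product $ST$ has the same eigenvalues as $T^{1/2}ST^{1/2}$ and $S^{1/2}TS^{1/2}$. By the min–max principle, its ordered eigenvalues are monotone in each factor. Hence $\Phi(AB)\le\Phi(R_xR_y)$. ∎

The choice $(\theta_1,\theta_2)=(0,1)$ yields $\hat I_G\le\tilde M$. As $(\theta_1,\theta_2)\to(1,0)$, the matrices $R_x,R_y$ tend to the projections onto the ranges of $\tilde K,\tilde L$, and the eigenvalue comparison yields the unregularised KGV as an upper bound. This bound is infinite when $m\ge2$ and $K,L$ are non-singular, since both projections then equal $H$. Intermediate choices give the regularised KGV in the form considered in [8], with variance term $\theta_1\tilde K^2+\theta_2\tilde\nu_x\tilde K$.

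## 5. AN EXAMPLE

We show that $r$ cannot be deleted from Theorem 2, even for windows of unit integral and arbitrarily near independence. Take $\mathcal X=\mathcal Y=[-\frac12,\frac12]$ and

$$k(x,u)=l(x,u)=1+\cos2\pi(x-u).$$

Let $m=4n$, $x_i=\sigma_i/12$ and $y_i=\tau_i/12$, where $\sigma_i,\tau_i\in\{-1,1\}$. Each of the two pairs of equal signs occurs $n+1$ times, and each of the other two pairs occurs $n-1$ times. Thus $\mathbf 1^\top\sigma=\mathbf 1^\top\tau=0$ and $\sigma^\top\tau=m\delta$, with $\delta:=1/n$.

We have $k(x_i,u)=g(u)+\sigma_ih(u)$, where

$$g(u):=1+\tfrac{\sqrt3}{2}\cos2\pi u>0,\qquad h(u):=\tfrac12\sin2\pi u.$$

Hence (W) holds, $q=g(u)g(v)$, and $p-q=\delta\,h(u)h(v)$. Since $|h|\le g$, we have $|p/q-1|\le\delta$. The standard integral

$$\int_{-1/2}^{1/2}\frac{\sin^22\pi u}{1+c\cos2\pi u}\,du=\frac{1}{1+\sqrt{1-c^2}},\qquad|c|<1,$$

gives $\int h^2/g=1/6$. The left side of (4.2) equals $\frac12\xi^2(1+O(\xi))$, and so

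$$\hat I=\frac{\delta^2}{72}\,(1+O(\delta)).$$

On the other hand, $K_{ij}=(7+\sigma_i\sigma_j)/4$, and similarly for $L$. It follows that $\nu_x=\nu_y=7m/4$, and that the only non-zero eigenvalue of $\tilde K\tilde L$ is $m^2\delta^2/16$. Therefore

$$M=-\frac12\log\Big(1-\frac{\delta^2}{49}\Big),\qquad\lim_{n\to\infty}\frac{\hat I}{M}=\frac{49}{36}>1,$$

although $\epsilon\to0$. For general kernels, a bound with the sample minima thus requires a correction such as $r$, or an assumption that the two sets of minima are close, as is made in [9].

## 6. CONCLUSIONS

For two variables, and under assumption (W), the KMI bound follows from a quadratic bound on the entropy integrand and a comparison of the $L^2$ and RKHS norms. The same comparison gives the bounds on the discretised Gaussian mutual information, both for the KMI and for the regularised KGV. The approximations in the original derivation reduce to the factor $1+\epsilon$, which tends to one near independence, and the factor $r$, which tends to one for fixed kernels when an i.i.d. sample fills the domain. We have not treated the contrast for more than two variables that is outlined in [8], although the results here apply to each pair.
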